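# HOW LONG DOES A MATCHING MARKET WITH INDIFFERENCE TAKE TO SETTLE?

Claude

*Autonomous unpublished manuscript*

## Abstract

When preferences are strict, a bandit algorithm for matching markets can explore and then commit to one stable matching. With ties it cannot, and the AE-AGS algorithm of Kong et al. (2025) rotates among stable matchings instead. We ask whether the rotation is itself stable, or whether some player and arm would both prefer to spend more rounds together. AE-AGS can fail this test for a constant fraction of the horizon. We give an algorithm whose play becomes stable across rounds after $O(NK\log(1/\delta)/\Delta^2)$ rounds with probability $1-\delta$, for $\delta\le\Delta/K$. Here $N$ and $K$ count players and arms, and $\Delta$ is the unknown smallest non-zero preference gap. We prove a matching lower bound, so indifference slows settling by a factor of order $N$. Up to $\log K$, this cost persists if one counts only the rounds of conflict of a single pair. As a by-product, the centralized stable regret under indifference improves from $O(NK\log T/\Delta^2)$ to $O(K(N+\log T)/\Delta^2)$.

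## 1 Introduction

Two-sided matching markets model the assignment of workers to employers and of students to schools. The standard requirement is stability: no two participants should prefer each other to their partners (Gale & Shapley, 1962). When one side must learn its preferences from noisy rewards, the market becomes a bandit problem with $N$ players and $K$ arms (Das & Kamenica, 2005; Liu et al., 2020).

With strict preferences, the market can explore for $O(K\log T/\Delta^2)$ rounds and then repeat one stable matching (Zhang et al., 2022; Kong & Li, 2023). Kong et al. (2025) observe that this exploration never ends when two arms are tied. Their algorithm, AE-AGS, lets players alternate among arms that they cannot distinguish. All but $O(NK\log T/\Delta^2)$ of its rounds are stable in expectation.

However, its long-run outcome is a schedule of several matchings, and participants can object to a schedule even when each matching is stable. An employer may get a poor worker on Mondays, while a better worker, who is busy on Mondays, sits idle on Tuesdays. Both would like more days together. This raises a question that per-round regret does not address: *can a market with unknown ties settle into a schedule that no pair objects to, and how long does that take?*

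In this work, we answer this question. Table 1 summarizes the comparison with earlier results.

- AE-AGS need not settle, even with three players (Example 3.1).
- Every market can be made to settle without knowledge of $\Delta$, with or without a platform (Theorems 4.1 and 5.1).
- The optimal settling time has order $NK\log(1/\delta)/\Delta^2$, which is $N$ times the time needed under strict preferences (Theorem 6.1).
- The cost is not caused by a few late mistakes. A single pair can be forced to accumulate nearly that many rounds of conflict (Theorem 6.2).

To our knowledge, these are the first lower bounds in which indifference costs a factor that grows with the number of players.

**Table 1:** Leading terms of related results. Settling times hold with probability $1-O(1/T)$. C and D denote the centralized and decentralized settings.

| Reference | Ties with unknown $\Delta$? | Stable regret | Settling time |
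|---|---|---|---|
| Liu et al. (2020), explore-then-commit, C | No | $O(K\log T/\Delta^2)$ | $O(K\log T/\Delta^2)$ |
| Zhang et al. (2022); Kong & Li (2023), D | No | $O(K\log T/\Delta^2)$ | $O(K\log T/\Delta^2)$ |
| Kong et al. (2025), C and D | Yes | $O(NK\log T/\Delta^2)$ | no guarantee; $\Omega(T)$ for C |
| Theorem 4.1, C | Yes | $O(K(N+\log T)/\Delta^2)$ | $O(NK\log T/\Delta^2)$ |
| Theorem 5.1, D | Yes | $O(NK\log T/\Delta^2)$ | $O(NK\log T/\Delta^2)$ |
| Theorem 6.1, lower bound | Yes | | $\Omega(NK\log T/\Delta^2)$ |

## 2 Related Work

Stability of time-sharing is classical when preferences are known. Our notion corresponds to strong stability of fractional matchings (Roth et al., 1993) and to ex ante stability (Kesten & Ünver, 2015). The latter authors show that random tie-breaking can violate it. Stable fractional matchings that treat tied partners equally appear in Alkan & Gale (2003) and Kesten & Ünver (2015). Cookson & Shah (2025) compute them in polynomial time, and Imamura & Kawase (2026) treat more general markets. We use such a matching as a subroutine and claim no novelty for its existence. What we add is that its support tests every tie on which its own stability depends.

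For unknown strict preferences, Sankararaman et al. (2021) prove an $\Omega(N\log T/\Delta^2)$ regret bound, Basu (2025) bounds the number of unstable rounds, and Pagare et al. (2025) study fixed-confidence identification. With ties, the closest work is Kong et al. (2025), whose model we adopt. Lin et al. (2024) learn lotteries that approximate each player's best stable utility, but the matchings in those lotteries need not be stable.

Our screening step is median elimination (Even-Dar et al., 2006). The goal of being eventually correct without announcing when goes back at least to Cover (1973).

## 3 Problem Setting

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $N\le K$ and $K\ge2$. Player $p_i$ has an unknown value $\mu_{i,j}\in(0,1]$ for $a_j$, and value $0$ for being unmatched. Each arm has a known ranking of the players and prefers any player to being idle. Both sides may have ties. The *gap* $\Delta$ is the smallest non-zero difference $|\mu_{i,j}-\mu_{i,j'}|$, and $\Delta=0$ if there is none.

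In round $t=1,2,\dots$ a matching $M(t)$ is formed. Each matched player observes an independent 1-subgaussian reward whose mean is her value for her arm.

In a given matching, a participant *wants* someone on the other side if it strictly prefers that person to its assignment. A matching is *stable* if no player and arm want each other.

**Definition 3.1.** A set $\mathcal S$ of matchings is a *stable schedule* if there is no pair $(p_i,a_j)$ such that $p_i$ wants $a_j$ in some member of $\mathcal S$ and $a_j$ wants $p_i$ in some, possibly different, member. The *settling time* is
$$\tau=\inf\{t\ge0:\{M(s):s>t\}\text{ is a stable schedule}\}.$$
The *blocking time* is $B=\max_{i,j}B_{i,j}$, where
$$B_{i,j}=\min\big\{\#\{t:p_i\text{ wants }a_j\text{ in }M(t)\},\ \#\{t:a_j\text{ wants }p_i\text{ in }M(t)\}\big\}.$$

Thus $B_{i,j}$ is the number of additional rounds together that both parties would welcome. The algorithm need not know when $\tau$ has passed. If $U$ is the number of unstable rounds, the definitions give
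$$B\le\tau,\qquad U\le\min\{\tau,\,NKB\},\qquad B<\infty\iff\tau<\infty.\tag{1}$$

The stable regret $Reg_i(T)$ compares the expected reward of $p_i$ over $T$ rounds with her worst value in a stable matching. Only unstable rounds can add to it, so $Reg_i(T)\le\mathbb E[\min\{\tau,T\}]$.

**Example 3.1.** *Five arms all rank $p_1\succ p_2\succ p_3$, and*
$$\mu_1=(1,1,0.1,0.1,0.1),\quad\mu_2=(0.1,0.1,1,1,1),\quad\mu_3=(1,0.3,0.9,0.1,0.1).$$
*Run centralized AE-AGS for $T$ rounds, resolving equal match counts by lowest index. Then $\mathbb E[B_{3,3}]\ge T/6-O(\log T)$.*

Here $p_3$ averages about $0.85$, although $a_3$ is worth $0.9$ to her and is idle a third of the time. Appendix A gives the calculation.

## 4 Algorithm in the Centralized Setting

Our algorithm, Rotate-Check-Repair (RCR), maintains a *hypothesis*. For each player $p_i$, the hypothesis divides the arms into $K_i$ indifference classes. We write $r_{i,j}\in\{0,\dots,K_i-1\}$ for the class of $a_j$, with $0$ the best. Ties in the arms' rankings are broken once, arbitrarily.

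**Building a schedule.** Given a level $\lambda_i\in[0,K_i]$, player $p_i$ offers arm $a_j$ a share $o_{i,j}$ of her time. Each arm accepts shares $w_{i,j}$ in order of its ranking until it is full:
$$o_{i,j}=\min\{1,(\lambda_i-r_{i,j})^+\},\qquad w_{i,j}=\min\Big\{o_{i,j},\Big(1-\sum_{i'\text{ above }i\text{ at }a_j}o_{i',j}\Big)^+\Big\}.\tag{2}$$
The deterministic subroutine `Schedule` finds levels for which every row of $w$ sums to one. It writes $w$ as a convex combination, with positive weights, of at most $NK$ matchings, and returns the set $\mathcal S$ of these matchings (Lemma B.1).

**Checks.** For each player, consider the worst class from which she receives an arm in $\mathcal S$. Fix one arm $a_j$ that she receives from this class. Each other arm $a_{j'}$ that she receives from it defines a *check* $(i,j,j')$. The check is *true* if $\mu_{i,j}=\mu_{i,j'}$ and *false* otherwise. There are fewer than $NK$ checks.

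To *sample* a check, play a member of $\mathcal S$ containing $(p_i,a_j)$, then one containing $(p_i,a_{j'})$, and record the difference of her two rewards. Sampling therefore never leaves the schedule.

**Repair.** The subroutine `Repair`$(m,\rho)$ plays round robin for $Km$ rounds and averages the $m$ new rewards of each pair. It sorts each player's averages and starts a new class wherever consecutive averages differ by more than $2\rho$. It returns the resulting hypothesis.

> **Algorithm 1** RCR (centralized), with input $\delta$
>
> 1. Put all arms in one class for each player, and compute $\mathcal S$ by `Schedule`.
> 2. **For** phase $s=1,2,\dots$, do Lines 3–7.
> 3. Set $n_s=2^s$, $\ell_s=\log(8NKs^2/\delta)$ and $\rho_s=\sqrt{2\ell_s/(Nn_s)}$.
> 4. If $\mathcal S$ has no checks, play one of its members forever.
> 5. Select one check by `Screen`$(n_s)$.
> 6. Sample this check $Nn_s$ times, and let $\hat\gamma$ be the average.
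> 7. If $|\hat\gamma|>2\rho_s$, run `Repair`$(Nn_s,\rho_s)$ and recompute $\mathcal S$.

> **Algorithm 2** `Screen`$(n)$
>
> 1. Start with all checks of $\mathcal S$.
> 2. **For** stage $g=1,2,\dots$, while more than one check remains, do Lines 3–4.
> 3. Sample each remaining check $gn$ times.
> 4. Keep the half, rounded up, with the largest absolute averages in this stage.
> 5. Return the remaining check.

### 4.1 Theoretical Results

For $\Delta>0$, write $\ell=\log(K/\delta)+\log\log(4/\Delta)$.

**Theorem 4.1.** *There is an absolute constant $C$ such that, if $\Delta>0$, Algorithm 1 satisfies for every $\eta\in(0,1)$*
$$\mathbb P\left(\tau>C\,\frac{K\ell+NK\log(2/\eta)}{\Delta^2}\right)\le\delta+\eta.$$
*If $\Delta=0$, then $\tau=0$ with probability at least $1-\delta$.*

Taking $\eta=\delta\le\Delta/K$ gives the rate $NK\log(1/\delta)/\Delta^2$. Integrating over $\eta$ gives a regret bound.

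**Corollary 4.2.** *If $\Delta>0$, Algorithm 1 with $\delta=1/T$ has $Reg_i(T)=O(K(N+\log T)/\Delta^2)$ for every player.*

The proofs are in Appendix B.

## 5 Decentralized Setting

We now remove the platform. As in Kong et al. (2025), players observe the matched pairs after each round. We also use their initialization. For each arm in turn, all players apply to it for $N$ rounds, and a player withdraws once accepted. These $NK$ rounds reveal a common strict refinement of every arm's ranking and give the players distinct indices.

> **Algorithm 3** RCR (decentralized), with input $\delta$
>
> 1. Run the initialization. Start from the one-class hypothesis and compute $\mathcal S$.
> 2. **For** phase $s=1,2,\dots$, do Lines 3–7.
> 3. Set $n_s=2^s\lceil\log_2K\rceil$ and $\rho_s=\sqrt{2\ell_s/n_s}$, with $\ell_s$ as before.
> 4. Play each member of $\mathcal S$ for $n_s$ rounds. For each pair played, average its first $n_s$ rewards in this phase.
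> 5. Play the first member once more. A player abstains if the two averages of one of her checks differ by more than $2\rho_s$.
> 6. If nobody abstains, go to the next phase. Otherwise run `Repair`$(n_s,\rho_s)$.
> 7. All players simultaneously announce their new classes in $K\lceil\log_2K\rceil$ rounds. Each sends a bit by selecting or skipping the arm with her own index. Everyone recomputes $\mathcal S$.

### 5.1 Theoretical Results and Discussions

**Theorem 5.1.** *With probability at least $1-\delta$, Algorithm 3 has $\tau=O(NK\ell/\Delta^2)$ if $\Delta>0$, and $\tau\le NK$ if $\Delta=0$.*

The proof is in Appendix C. A player signals agreement by following the schedule. Periodic idle rounds for communication would prevent settling, however rare they were.

## 6 Lower Bounds

In this section rewards are Gaussian with variance one. An algorithm is *$\delta$-correct* if $\mathbb P(\tau<\infty)\ge1-\delta$ in every market. Both versions of RCR are $\delta$-correct. The bounds allow a central platform, so they also apply without one.

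**The chain market.** Let $12\le N\le K$, $J=\lfloor N/4\rfloor$ and $k=K-J-3$. Then $J\ge N/5$ and $k\ge K/2$, so $Jk\ge NK/10$.

The players include $u_1,\dots,u_J,x,y,z$, and we set $u_{J+1}=z$. The arms are $h_1,\dots,h_J,c,d,f$ and $k$ *exits*. The market $\mu^0$ has the following values, and every unlisted value is $1/4$.

| Player | Value $3/4$ | Value $1/2$ |
|---|---|---|
| $u_1$ | | $h_1$, all exits |
| $u_i$, $2\le i\le J$ | $h_{i-1}$ | $h_i$, all exits |
| $z$ | $h_J$ | $c$ |
| $x$ | $c$ | $d,f$ |
| $y$ | $d$ | $c$ |

The arms' rankings are strict and begin as follows:
$$h_i:u_i\succ u_{i+1},\qquad\text{each exit}:u_1\succ\dots\succ u_J,$$
$$c:y\succ z\succ x,\qquad d:x\succ y,\qquad f:x.$$

When $u_i$ takes $h_i$, she displaces $u_{i+1}$, and the displacement continues until someone takes an exit. A stable matching therefore samples at most one of the $Jk$ pairs between $u_1,\dots,u_J$ and the exits.

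**Theorem 6.1.** *Let $12\le N\le K$, $\delta\le1/(25N)$ and $0<\Delta\le1/8$. Fix a $\delta$-correct algorithm and any $t_0>0$ with $\mathbb P_{\mu^0}(\tau\le t_0)\ge0.9$.*

*(i) For every $t\ge Nt_0$, some market with gap $\Delta$ has*
$$\mathbb P(\tau>t)\ge\frac16\exp\left(-\frac{80\,t\Delta^2}{NK}\right).$$

*(ii) In some market with gap $\Delta$, $\tau>(K-1)\log(1/\delta)/(16\Delta^2)$ with probability at least $1/2$.*

*(iii) If $\mathbb P(\tau>R\log(1/\delta)/\Delta'^2)\le\delta$ in every market with gap $\Delta'\ge1/(4\sqrt N)$, then $R\ge NK/160$.*

For small gaps, parts (i) and (ii) match the two terms of Theorem 4.1 whenever $\ell=O(\log(1/\delta))$. One late mistake is enough to make $\tau$ large. The next theorem shows that the accumulated conflict must be large too.

**Theorem 6.2.** *Let $12\le N\le K$, $\delta\le K^{-12}$ and $R\ge1$. Suppose a $\delta$-correct algorithm satisfies*
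$$\mathbb P\big(B>R\log(1/\delta)/\Delta^2\big)\le\delta$$
*in every market with gap $\Delta\ge K^{-6}$. Then $R\ge NK/(640\log K)$.*

The proof uses the two ways in which $x$ and $y$ can share $c$ and $d$. Which way is safe depends on the sign of $\mu_{x,f}-\mu_{x,d}$, and a stable matching samples $(x,f)$ only when the displacement runs through the whole chain. But each $u_i$ must spend a fraction of order $k/R$ of her turns testing exits. The frequency of complete runs thus decays exponentially in $Jk/R$, and the algorithm must choose for many rounds without knowing the sign.

Correctness alone also restricts the final schedule.

**Proposition 6.3.** *For every $\delta$-correct algorithm:*

*(i) In the chain market, at least $NK/10$ different matchings recur forever, with probability at least $1-NK\delta$.*

*(ii) In some market with three players and four arms, Pareto-dominated matchings are played infinitely often, with probability at least $1-5\delta$.*

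So the size of RCR's schedules is optimal up to a constant, and Pareto efficiency cannot be added to its guarantee. The proofs are in Appendix D.

## 7 Conclusion

A market with unknown ties cannot in general commit to one matching, but it can settle into a stable schedule. The optimal high-probability settling time is $N$ times that of a strict market.

Two questions remain. Our bounds on the blocking time differ by a factor $\log K$. Our lower bounds also use an unbounded horizon, and they do not show whether the term $NK/\Delta^2$ in Corollary 4.2 is necessary for stable regret.

## A Discussion on the Failure of AE-AGS to Settle

In AE-AGS the arms propose, and each player keeps her least-matched proposer among those not certified worse than another proposer. Lemmas B.1 and B.2 of Kong et al. (2025) show that all confidence intervals are valid with probability at least $1-2NK/T$. Conditional on this event, they bound the expected number $U$ of unstable rounds by $96NK\log T/\Delta^2$. We work on this event.

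In a stable round of Example 3.1, $p_1$ holds one of $a_1,a_2$, and $p_2$ holds one of $a_3,a_4,a_5$. Each has received proposals from all her favorite arms, so she takes the least-matched one with the lowest index.

For each of these two players, list the pairs (visit number, favorite arm) lexicographically. A stable round uses the first unused entry, and an unstable round uses at most one entry out of turn. Hence, in all but $O(U+1)$ blocks of six rounds, every round is stable, $p_1$ has period two, and $p_2$ has period three.

Such a block contains each of their six combinations once. In the combination $(a_1,a_3)$, player $p_3$ holds $a_2$ and wants $a_3$. In $(a_2,a_4)$ and $(a_2,a_5)$, she holds $a_1$, so $a_3$ is idle and wants her. Therefore $B_{3,3}\ge T/6-O(U+1)$, and taking expectations proves the claim. ∎

## B Proof of Theorem 4.1 and Corollary 4.2

Let $\mathcal F$ be the event that, in some phase $s$, a pair's average reward in Line 6 or Line 7 is more than $\rho_s$ from its mean. A phase forms at most $NK+2\le2NK$ such averages, each from $Nn_s$ fresh rewards. By Lemma E.1,
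$$\mathbb P(\mathcal F)\le\sum_s4NKe^{-\ell_s}=\sum_s\frac{\delta}{2s^2}\le\delta.$$

Call a schedule *sound* if all its checks are true. On $\neg\mathcal F$, every strict comparison in every hypothesis is correct (Lemma B.3). A sound schedule is then stable (Lemma B.2), and Line 7 never replaces it. So the market has settled once its schedule is sound. If $\Delta=0$, the initial schedule is sound.

For $\Delta>0$, let $s$ be the first index satisfying
$$4\rho_s<\Delta\qquad\text{and}\qquad n_s\ge16\log(12/\eta)/\Delta^2.\tag{3}$$
Suppose phase $s$ starts with a schedule that is not sound. By Lemma B.4, `Screen` returns a false check with conditional probability at least $1-\eta$. On $\neg\mathcal F$, this check has $|\hat\gamma|\ge\Delta-2\rho_s>2\rho_s$. `Repair` then returns the true preferences (Lemma B.3), so the new schedule is sound.

Phase $s'$ lasts at most $(16NK+2N+NK)n_{s'}\le19NKn_{s'}$ rounds, unless Line 4 applies, in which case the schedule is already sound. Thus $\tau\le38NKn_s$ with probability at least $1-\delta-\eta$.

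It remains to bound $n_s$. If $2^s=A/\Delta^2$ with $A\ge2$, then $s\le A\log_2(4/\Delta)$, so $\ell_s\le O(\ell)+2\log A$. The conditions in (3) read $A>32\ell_s/N$ and $A\ge16\log(12/\eta)$. Both hold once $A$ exceeds a sufficiently large constant times $\ell/N+\log(2/\eta)$. This proves the theorem.

For the corollary, integrating the tail bound gives
$$\mathbb E[\min\{\tau,T\}]\le\delta T+O\big((K\ell+NK)/\Delta^2\big).$$
If $T\ge K/\Delta^2$, then $\ell=O(\log T)$. Otherwise $Reg_i(T)\le T$ suffices. ∎

**Lemma B.1.** *`Schedule` is well defined and runs in polynomial time.*

*Proof.* Call $\lambda$ *feasible* if every row of $w$ sums to at most one. The *type* of $\lambda$ consists of the integers $g_i=\lfloor\lambda_i\rfloor$ and the positions $q_j$. Here $q_j$ is the first position in the ranking of $a_j$ at which the cumulative offers reach one, or $N+1$ if there is none.

The *cell* of a type is the set of level vectors satisfying these conditions:

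- $g_i\le\lambda_i\le\min\{g_i+1,K_i\}$ for each $i$;
- the offers to $a_j$ before position $q_j$ total at most one;
- if $q_j\le N$, the offers to $a_j$ through position $q_j$ total at least one.

On a cell, $o$ and $w$ are affine in $\lambda$. Start from the type of $\lambda=0$, and maximize $\sum_i\lambda_i$ over the feasible points of the current cell. This is a linear program. If all rows sum to one at the maximizer, stop.

Otherwise some row $i$ sums to less than one. No player then has $\lambda_{i'}=K_{i'}$, since that would fill every arm and make the entries of $w$ total $K\ge N$. Raising $\lambda_i$ slightly preserves feasibility, because row $i$ changes continuously and the other rows cannot increase. If the maximizer had the current type, this change would also stay in the cell, contradicting optimality.

So the maximizer has a different type, and we repeat with that type. No $g_i$ decreases and no $q_j$ increases, so there are at most $2NK$ repetitions.

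The final $w$ has row sums one and column sums at most one. By the Birkhoff–von Neumann theorem, it is a convex combination of matchings that cover all players. Carathéodory's theorem reduces their number to at most $NK$. Both steps take polynomial time. ∎

**Lemma B.2.** *If every strict comparison in the hypothesis is correct and every check is true, then $\mathcal S$ is a stable schedule.*

*Proof.* Suppose $a_j$ wants $p_i$ in some member of $\mathcal S$. Then column $j$ of $w$ sums to less than one, or $a_j$ accepts a positive share from a player below $p_i$. In both cases, the offers from $p_i$ and the players above her total less than one. Hence $w_{i,j}=o_{i,j}<1$ and $\lambda_i<r_{i,j}+1$.

Let $a_{j'}$ be the arm of $p_i$ in any member of $\mathcal S$. Since $o_{i,j'}>0$, we have $r_{i,j'}<\lambda_i$, and so $r_{i,j'}\le r_{i,j}$.

If this inequality is strict, then $\mu_{i,j'}>\mu_{i,j}$. If it is an equality, this is the worst class she receives. Moreover $w_{i,j}=o_{i,j}=o_{i,j'}>0$, so she also receives $a_j$ in $\mathcal S$. Her checks then give $\mu_{i,j'}=\mu_{i,j}$. In neither case does she want $a_j$. ∎

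**Lemma B.3.** *Suppose all averages in `Repair` are within $\rho$ of their means. Then every strict comparison it returns is correct. If $4\rho<\Delta$, it returns exactly the true preferences.*

*Proof.* Averages in different classes differ by more than $2\rho$, which gives the first claim. Arms with equal values have averages within $2\rho$, so they are never separated. If $4\rho<\Delta$, the groups of averages belonging to consecutive distinct values are at least $\Delta-2\rho>2\rho$ apart, so they are separated. ∎

**Lemma B.4.** *`Screen`$(n)$ uses at most $16NKn$ rounds. If some check is false, it returns a false check with probability at least $1-12e^{-n\Delta^2/16}$.*

*Proof.* Stage $g$, if reached, has at most $2NK/2^{g-1}$ checks, and each costs $2gn$ rounds. Since $\sum_gg2^{1-g}=4$, the length bound follows.

Put $\theta=e^{-n\Delta^2/16}$. We may assume $\theta\le1/2$. In stage $g$, a check's average deviates from its mean by at least $\Delta/2$ with probability at most $2\theta^g$.

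Fix a false check that enters this stage. If no false check survives, then either this check deviates that much, or all survivors do. The survivors are at least half of the checks, so Markov's inequality bounds the second probability by $4\theta^g$. The total failure probability is at most $\sum_g6\theta^g\le12\theta$. ∎

## C Proof of Theorem 5.1

All players know the same hypothesis and arm rankings. They therefore compute the same schedule, and no collisions occur after the initialization.

A phase forms at most $2NK$ averages of $n_s$ fresh rewards. As in Appendix B, all are within $\rho_s$ of their means with probability at least $1-\delta$. On this event, a sound schedule is stable and causes no abstention, so all later play stays in it. This proves the case $\Delta=0$.

For $\Delta>0$, take the first phase with $4\rho_s<\Delta$. The calculation in Appendix B gives $n_s=O(\ell/\Delta^2)$. If a check is false in this phase, its player abstains and `Repair` returns the true preferences. The schedule is therefore sound by the end of the phase.

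Each phase $s'$ takes at most $NKn_{s'}+1+2Kn_{s'}\le4NKn_{s'}$ rounds. Hence $\tau\le NK+8NKn_s$. ∎

## D Proofs of the Lower Bounds

A *neighbor* of $\mu^0$ is obtained by changing one value by $\pm\epsilon$, where $0<\epsilon\le1/8$. The changed value is either $\mu_{x,f}$ or the value of some $u_i$, $i\le J$, for an exit. A neighbor has gap $\epsilon$. It preserves all strict preferences of $\mu^0$, so its stable matchings are also stable for $\mu^0$.

The *depth* $D$ of a matching is the first $i\le J$ such that $u_i$ does not hold $h_i$, or $J+1$ if there is none. The proofs use three lemmas, which are given in Section D.4.

### D.1 Proof of Theorem 6.1

**(i)** Under $\mu^0$, let $G$ be the event that $\tau\le t_0$ and depth $J+1$ occurs infinitely often. Lemma D.3 gives $\mathbb P(G)\ge0.9-J\delta\ge0.89$.

On $G$, Lemma D.1(a) shows that $u_1,\dots,u_J$ are matched with exits at most $Jt_0+t\le2t$ times in total by time $t$. So at most $Jk/4$ of these pairs are matched more than $m=8t/(Jk)$ times by then.

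Let $\sigma_i$ be the first round after $t$ in which $u_i$ holds $h_i$ or an exit. For an exit $b$, let $E_{i,b}$ be the event that:

- $\sigma_i$ is finite;
- $M(\sigma_i)$ is stable for $\mu^0$ and does not contain $(u_i,b)$;
- $(u_i,b)$ is matched at most $m$ times through round $\sigma_i$.

On $G$, every $\sigma_i$ is finite and every $M(\sigma_i)$ is stable. Also, $u_i$ takes no exit strictly between $t$ and $\sigma_i$. So at least $Jk-Jk/4-J\ge Jk/2$ of these events occur. Some pair therefore has $\mathbb P_{\mu^0}(E_{i,b})\ge0.44$.

Raise this pair's value by $\Delta$. On $E_{i,b}$ the pair now blocks $M(\sigma_i)$, by Lemma D.1(b). Lemma E.2 gives
$$\mathbb P(\tau>t)\ge0.44^2e^{-m\Delta^2}\ge\tfrac16e^{-80t\Delta^2/(NK)}.$$

**(ii)** This is the usual argument for best-arm identification (Mannor & Tsitsiklis, 2004). Let every arm rank $p_1$ first. Let $\mu_{1,1}=1/2+\Delta$, and let all other values be $1/2$. Put $m=\log(1/\delta)/(8\Delta^2)$. For $j\ge2$, let $E_j$ be the event that $(p_1,a_j)$ is matched at most $m$ times in total.

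If $\mu_{1,j}$ is raised by $2\Delta$, then $E_j$ implies $\tau=\infty$, so it has probability at most $\delta$. By Lemma E.2, its original probability is at most $\delta^{1/4}$.

Every stable matching of the original market contains $(p_1,a_1)$. So $\tau\le(K-1)m/2$ forces at least half of the events $E_j$ to occur. By Markov's inequality, this has probability at most $2\delta^{1/4}\le1/2$.

**(iii)** Put $L=\log(1/\delta)$. Since $\mu^0$ has gap $1/4$, we may take $t_0=16RL$. Apply (i) with $\Delta=1/(4\sqrt N)$ and $t=Nt_0=RL/\Delta^2$. This gives $\frac16e^{-80RL/(NK)}\le\delta$. Therefore $80RL/(NK)\ge L-\log6\ge L/2$. ∎

### D.2 Proof of Theorem 6.2

Suppose that $R<NK/(640\log K)$. In particular $R\le K^2$. Set
$$L=\log(1/\delta),\quad\epsilon=K^{-5},\quad\beta=RL/\epsilon^2,\quad t=\lceil4\beta\rceil,\quad v_0=\beta/(4R).$$
Then $t\le5\beta=20Rv_0$. Let $\mathcal V$ consist of the numbers $v_0,2v_0,4v_0,\dots$ that are at most $t$. We have $|\mathcal V|\le1+\log_2(20K^2)\le2K$.

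Among the first $t$ rounds, let $Y_i$ count those that are stable for $\mu^0$ and have depth at least $i$. Let $T_{p,a}$ count those in which $p$ holds $a$. We define four kinds of events, show that each is unlikely under $\mu^0$, and then show that one of them must occur.

**Step 1: unstable rounds.** Let $E^0=\{B>16RL\}$. By assumption, $\mathbb P_{\mu^0}(E^0)\le\delta$. Outside $E^0$, (1) gives
$$U\le16NKRL\le16K^4L\le\frac{LK^8}{64}\le\frac{v_0}{16R}.\tag{4}$$

**Step 2: neglected exits.** For $i\le J$, an exit $b$ and $v\in\mathcal V$, define
$$E_{i,b,v}=\{Y_i\ge v,\ T_{u_i,b}\le v/(4R)\}.$$
Raise the value of $(u_i,b)$ by $\epsilon_v=\sqrt{2RL/v}$. Since $2\epsilon^2/5\le\epsilon_v^2\le8R\epsilon^2$, this neighbor has gap $\epsilon_v\in[K^{-6},1/8]$.

On $E_{i,b,v}$, Lemma D.1(b) shows that the pair blocks at least $3v/4$ rounds in the neighbor. This exceeds $RL/\epsilon_v^2=v/2$, so the event has probability at most $\delta$ there. Since $\epsilon_v^2\,v/(4R)=L/2$, Lemma E.2 gives
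$$\mathbb P_{\mu^0}(E_{i,b,v})\le\delta^{1/4}.$$

**Step 3: many rounds in state *on*.** The states *on*, *off* and *through* are defined in Lemma D.1(c). Let $E^+$ be the event that $T_{x,f}\le2v_0$ and more than $\beta$ of the first $t$ rounds are stable for $\mu^0$ and *on*.

Raise $\mu_{x,f}$ by $\epsilon$. Then $(x,f)$ blocks each such round, so $E^+$ has probability at most $\delta$ in this neighbor. Since $2v_0\epsilon^2=L/2$, Lemma E.2 gives $\mathbb P_{\mu^0}(E^+)\le\delta^{1/4}$.

**Step 4: many rounds in state *off*.** Define $E^-$ in the same way, with *off* in place of *on*, and lower $\mu_{x,f}$ by $\epsilon$. By the assumption, (1) and Lemma D.3, the following hold in this neighbor with probability at least $1-(J+1)\delta$: $B\le\beta$, the market settles, and depth $J+1$ occurs infinitely often.

The state *through* is now blocked by $(x,d)$. So the stable rounds of depth $J+1$ are *on*, and $z$ wants $c$ in infinitely many rounds. Meanwhile $c$ wants $z$ in every *off* round. The number of *off* rounds is thus at most $B_{z,c}\le\beta$.

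Hence $E^-$ has probability at most $(J+1)\delta$ in the neighbor. Lemma E.2 gives $\mathbb P_{\mu^0}(E^-)\le\sqrt{J+1}\,\delta^{1/4}$.

**Step 5: one of these events occurs.** Suppose that neither $E^0$ nor any $E_{i,b,v}$ occurs. We claim that $Y_{J+1}\le v_0$.

Otherwise $v_0<Y_i\le t$ for every $i$, so some $v\in\mathcal V$ lies in $(Y_i/2,Y_i]$. Each exit is then matched with $u_i$ more than $Y_i/(8R)$ times. In a stable round, $u_i$ holds an exit only at depth exactly $i$. Therefore
$$\frac{kY_i}{8R}\le Y_i-Y_{i+1}+U.$$
With (4), this gives $Y_{i+1}\le Y_i(1-k/(16R))\le Y_ie^{-k/(16R)}$. Since $Jk/(16R)>4\log K$, we obtain
$$Y_{J+1}\le te^{-Jk/(16R)}\le20Rv_0K^{-4}<v_0.$$
This contradiction proves the claim.

By Lemma D.1(c), all but $Y_{J+1}+U\le2v_0$ of the first $t$ rounds are stable and either *on* or *off*. So $T_{x,f}\le2v_0$, and at least $t-2v_0>2\beta$ rounds are *on* or *off*. Thus $E^+$ or $E^-$ occurs.

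Finally, $Jk\le K^2/4$ and $\delta^{1/4}\le K^{-3}$. A union bound gives
$$1\le\delta+\big(2KJk+1+\sqrt{J+1}\big)\delta^{1/4}\le\big(K^3/2+2+\sqrt K\big)K^{-3}<1,$$
a contradiction. ∎

### D.3 Proof of Proposition 6.3

**(i)** Exclude $\tau=\infty$, the exceptional event of Lemma D.3, and the events of Lemma D.2 for the $Jk$ pairs between $u_1,\dots,u_J$ and the exits. Their total probability is at most $(1+J+Jk)\delta\le NK\delta$.

Depth $J+1$ then recurs. By Lemma D.1(b), each of the $Jk$ pairs must be matched infinitely often. A stable matching contains at most one of them, so at least $Jk\ge NK/10$ matchings recur.

**(ii)** Let all values be $1/2$. Let $a_1,a_2$ rank $p_1\succ p_2\succ p_3$, and let $a_3,a_4$ use the reverse order. Exclude $\tau=\infty$ and the four events of Lemma D.2 that pair an arm with its last-ranked player.

Stable matchings cover all players, and some arm is idle infinitely often. That arm must therefore hold its last-ranked player infinitely often. By symmetry, suppose that $a_1$ holds $p_3$. One of $p_1,p_2$ then holds $a_3$ or $a_4$. Exchanging her with $p_3$ strictly benefits both arms and harms nobody. ∎

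### D.4 Supporting Lemmas

**Lemma D.1.** *Every matching that is stable for $\mu^0$ has the following properties.*

*(a) If $D\le J$, then $u_D$ holds an exit, and $u_i$ holds $h_{i-1}$ for $D<i\le J+1$.*

*(b) If $i\le\min\{D,J\}$, then $u_i$ has value $1/2$. Among $h_i$ and the exits, every arm that she does not hold wants her.*

*(c) The matching is in one of three states:*

- *on: $x$ holds $d$ and $y$ holds $c$;*
- *off: $x$ holds $c$, $y$ holds $d$, and $D\le J$;*
- *through: $x$ holds $f$, $y$ holds $d$, $z$ holds $c$, and $D=J+1$.*

*Proof.* (a) Arm $h_D$ ranks $u_D$ first, so she has value at least $1/2$. She does not hold $h_D$, and $h_{D-1}$ is taken if $D>1$. Hence she holds an exit. Then $u_{D+1}$ must hold $h_D$, or this pair would block. The rest follows by induction.

(b) Player $u_i$ holds $h_i$ or an exit. Arm $h_i$ ranks her first, and no player ranked above her at the exits holds an exit.

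(c) Arm $d$ ranks $x$ first, so $x$ holds $c$, $d$ or $f$. If she holds $d$, then $y$ must hold $c$, which ranks $y$ first. Otherwise $y$ must hold $d$. In that case, if $D\le J$, then $z$ holds $h_J$, and $x$ must hold $c$. If $D=J+1$, then $z$ must hold $c$, which leaves $f$ for $x$. ∎

**Lemma D.2.** *Fix a $\delta$-correct algorithm, a market and a pair with $\mu_{i,j}<1$. The following event has probability at most $\delta$: the pair is matched only finitely often, although in infinitely many rounds $a_j$ wants $p_i$ while she holds an arm of value $\mu_{i,j}$.*

*Proof.* Let $E_m$ be the part of this event on which the pair is matched at most $m$ times. Regard $E_m$ as a fixed set of play sequences. If $\mu_{i,j}$ is raised by any small $\epsilon>0$, each such sequence has infinitely many unstable rounds. Lemma E.2 gives $\mathbb P_\mu(E_m)\le\delta+\sqrt{e^{m\epsilon^2}-1}$. Let $\epsilon\to0$ and then $m\to\infty$. ∎

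**Lemma D.3.** *Run a $\delta$-correct algorithm in $\mu^0$, or in a neighbor that changes $\mu_{x,f}$. Outside an event of probability at most $J\delta$, $\tau<\infty$ implies that depth $J+1$ occurs infinitely often.*

*Proof.* Exclude the events of Lemma D.2 for the $J$ pairs $(u_i,h_i)$. Suppose that $\tau<\infty$ and that the largest depth occurring infinitely often is $i\le J$. By Lemma D.1(a), $(u_i,h_i)$ is matched only finitely often. Yet in every stable round of depth $i$, arm $h_i$ wants $u_i$ while she holds an exit of equal value. This is an excluded event. ∎

## E Technical Lemmas

**Lemma E.1** (standard subgaussian tail bound). *An average of $m$ independent $\sigma$-subgaussian variables deviates from its mean by at least $\rho$ with probability at most $2e^{-m\rho^2/(2\sigma^2)}$.*

**Lemma E.2.** *Let two Gaussian markets $\mu,\mu'$ differ only in the value of one pair, by $\pm\epsilon$. Let $E$ be an event determined by the play up to a possibly infinite stopping time. Suppose that on $E$ this pair is matched at most $m$ times up to that time. Then*
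$$\mathbb P_\mu(E)^2\le e^{m\epsilon^2}\,\mathbb P_{\mu'}(E),\qquad\mathbb P_\mu(E)\le\mathbb P_{\mu'}(E)+\sqrt{e^{m\epsilon^2}-1}.$$

*Proof.* Draw each pair's reward sequence in advance. The event $E$ is determined by the internal randomness, the first $\lfloor m\rfloor$ rewards of the changed pair, and the rewards of the other pairs. On these variables, the likelihood ratio $\Lambda=d\mathbb P_\mu/d\mathbb P_{\mu'}$ satisfies $\mathbb E_{\mu'}\Lambda=1$ and $\mathbb E_{\mu'}\Lambda^2\le e^{m\epsilon^2}$. Apply the Cauchy–Schwarz inequality to $\mathbb E_{\mu'}[\Lambda\mathbf 1_E]$ and to $\mathbb E_{\mu'}[(\Lambda-1)\mathbf 1_E]$. ∎
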